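# A Dimension Threshold for Recovering Latent Timescales by Koopman Semigroup Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generator-based Koopman methods such as Stochastic Dynamic Mode Decomposition (SDMD) are applied to systems driven by an unobserved, slowly switching input, and their slow modes are read as latent states and timescales. We determine when this reading is correct. For a small-noise diffusion whose equilibrium is selected by a hidden Markov chain, we prove that the estimated semigroup converges to that of an explicit finite Markov chain. The slow spectrum also converges when all switching rates are positive. The limiting chain has the correct states, but its rates depend on the number of observed coordinates. In general position, they are the true rates in dimension three and higher. In dimension one they vanish. In dimension two, transition paths reconnect wherever they cross, so a spiral equilibrium loses its switching rate and a reversible input can be reported as an oscillation. We also prove that appending two noisy moving averages of the data restores the true rates.

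**Keywords:** stochastic Koopman operator, latent timescales, effective dynamics, metastability, regime-switching diffusion

## 1. Introduction

The slowest variable of a dynamical system is often one that cannot be measured. A neural population, for example, responds quickly to an input that changes rarely, and only the response is recorded. One would like to infer from such a record both the hidden regimes and the rates at which they alternate.

Koopman methods approach this problem through the spectrum of a linear operator estimated from data. Extended Dynamic Mode Decomposition (EDMD) [1] works at a fixed sampling time, and generator EDMD (gEDMD) [2] works with the infinitesimal generator. In [3], Xu et al. introduced SDMD, which builds the Koopman semigroup from estimated drift and diffusion coefficients. Their last experiment concerns a two-dimensional neural mass model with a hidden Markov input, where an SDMD eigenfunction follows the input closely. The observed process there is not Markov, so their convergence analysis does not say what is being recovered.

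A diffusion fitted to part of a system is known as its Markovian projection or effective dynamics [4, 5]. In [6], it is shown that projecting a reversible diffusion can only increase its relaxation rates. In [7], the relative eigenvalue error for reversible diffusions is bounded by a projection error in the energy norm. In [8], entropy and Wasserstein bounds are obtained without reversibility, and these are informative when the hidden variables equilibrate quickly. In [9], effective dynamics are studied on coordinates learned to carry the slow eigenfunctions. In [10], a regime-switching diffusion is projected so as to preserve its one-time marginals. To our knowledge, the slow spectrum of the projection has not been determined for a non-reversible system driven by a slow hidden input.

In this paper, we determine it when each regime has a stable equilibrium. Our contributions are the following.

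- **The limiting semigroup and spectrum.** On the timescale of the input, the estimated semigroup converges to that of an explicit rate matrix $Q^\sharp$ (Theorem 4.1). If all switching rates are positive, the slow eigenvalues converge and there are no others near the imaginary axis (Theorem 4.2).
- **A dimension threshold.** With $d$ observed coordinates and true rate matrix $Q$, we have $Q^\sharp=Q$ in general position for $d\ge3$, and $Q^\sharp=0$ for $d=1$.
- **A reconnection law in the plane.** For $d=2$, the matrix $Q^\sharp$ is obtained by reconnecting the transition paths at their crossings (Algorithm 1). The resulting error persists with unlimited data and an unlimited dictionary.
- **A correction.** Two auxiliary coordinates computed from the data give $Q^\sharp=Q$, whatever the number of latent states (Theorem 5.1).

In practice, an eigenfunction that tracks the latent state is therefore no evidence that its eigenvalue is right. For two regimes in the plane, one of them a spiral as in [3], the reported timescale is too long by a factor that diverges as the noise vanishes (Proposition 6.1).

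Several ideas come from other settings. The observation that averaging velocities rewires crossing paths underlies rectified flow [11]. Identifying a metastable chain through resolvents follows [12]. The use of a stream function as a nearly conserved quantity goes back to Freidlin and Wentzell [13], and thin diffusive layers along separatrices are familiar from cellular flows [14]. The correction is in the spirit of filtered embeddings [15].

Section 2 describes the model, and Section 3 constructs $Q^\sharp$. Section 4 contains the convergence analysis. Section 5 gives the correction and a comparison with EDMD. Section 6 treats examples, and Section 7 concludes.

## 2. Stochastic Koopman Operator with a Latent Input

Let $Q$ be an irreducible rate matrix on $\{1,\dots,n\}$, $n\ge2$, with stationary distribution $\pi$ and exit rates $q_i=-Q_{ii}$. The input $I_t$ is a Markov chain with generator $\varepsilon Q$, independent of the Wiener process $W$. We observe only $X_t\in\mathbb R^d$, where
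$$dX_t=b_{I_t}(X_t)\,dt+\sigma\,dW_t.\tag{1}$$

**Assumption 2.1.**

- Each $b_i$ is smooth with bounded derivatives of every positive order, and each $b_i-b_j$ is bounded.
- For some $\kappa>0$, the flow $\varphi^i_t$ of $b_i$ satisfies $\|D\varphi_t^i(x)\|\le Ce^{-\kappa t}$ for all $x$ and $t\ge0$. It therefore has a unique equilibrium $x_i$. The points $x_1,\dots,x_n$ are distinct.
- $\varepsilon=\sigma^\alpha$ for a fixed $\alpha>2$.

This assumption holds throughout. Limits are taken as $\sigma\to0$, constants do not depend on $\sigma$, and $\Lambda=\log(1/\sigma)$. We identify measures with their densities.

By Lemma 4.3(a) below, the moments of $X_t$ stay bounded, uniformly in $\sigma$. With ellipticity and irreducibility, this gives a unique stationary law for $(I,X)$. It has smooth positive densities $p_i$ of mass $\pi_i$. Put $p=\sum_ip_i$ and $\rho=p\,dx$, and define
$$\bar b=\frac1p\sum_ip_ib_i,\qquad \mathcal A=\bar b\cdot\nabla+\frac{\sigma^2}2\Delta,\qquad \mathcal A_i=b_i\cdot\nabla+\frac{\sigma^2}2\Delta.\tag{2}$$
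Then
$$p\,\mathcal A\psi=\sum_ip_i\,\mathcal A_i\psi,\qquad p\,|\bar b-b_j|\le C\sum_{k\ne j}p_k.\tag{3}$$

Let $Y$ be the diffusion generated by $\mathcal A$. It does not explode, because $\bar b$ has linear growth. Since $\int\mathcal A\psi\,d\rho=0$ for $\psi\in C_c^\infty$, the measure $\rho$ is invariant for $Y$ [16, Theorem 4.9.17]. The Koopman semigroup $\mathcal K^t\psi(x)=\mathbb E_x\psi(Y_t)$ is thus a contraction semigroup on $L^2(\rho)$, whose norm we write $\|\cdot\|_\rho$. Moreover,
$$\sigma^2\|\nabla u\|_\rho^2=-2\operatorname{Re}\langle\mathcal Au,u\rangle_\rho,\qquad u\in\mathcal D(\mathcal A).\tag{4}$$
Indeed, the image of $C_c^\infty$ under a resolvent is a core of smooth functions with $u$ and $\mathcal Au$ bounded. For these, (4) follows from Itô's formula and stationarity.

**Remark 2.2.** The semigroup $\mathcal K^t$ is the target of SDMD on stationary data from (1). In the limits of large data and then zero sampling time, the regression estimates of drift and diffusion in [3] become $\bar b$ and $\sigma$. The estimated generator is then the Galerkin matrix of $\mathcal A$ in $L^2(\rho)$, as it is for gEDMD. These matrices are dissipative, so their semigroups converge to $\mathcal K^t$ when the dictionary spans increase to a core.

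## 3. Computation of the Limiting Generator

### 3.1 The Transition Network

An *edge* is a pair $e=(i,j)$ with $i\neq j$ and $Q_{ij}>0$. Its *flux* and *arc* are
$$F_e=\pi_iQ_{ij},\qquad \gamma_e(t)=\varphi^j_t(x_i),\quad t>0.$$
The arc is the path followed after the input switches from $i$ to $j$. It is injective and has nonzero velocity.

The *departure directions* at $x_j$ are the vectors $b_k(x_j)/|b_k(x_j)|$ for edges $(j,k)$. We call $x_j$ *clear* if none of them is a limit point of $(\gamma_e(t)-x_j)/|\gamma_e(t)-x_j|$ as $t\to\infty$, for any edge $e$ ending at $j$.

For $d=2$, we call $x_j$ a *focus* if $Db_j(x_j)$ has non-real eigenvalues. Incoming arcs wind around a focus infinitely often, so a focus is not clear.

**Assumption 3.1 (General position).** For $d\geq2$, no arc contains an equilibrium, and the following holds.

- If $d\ge3$, the arcs are pairwise disjoint and every equilibrium is clear.
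- If $d=2$, the arcs meet only in transversal double points, called *crossings*. Two arcs leaving the same equilibrium do not meet near it. Every equilibrium is clear or a focus.

We set $Q^\sharp=0$ for $d=1$ and $Q^\sharp=Q$ for $d\ge3$.

### 3.2 Computing Algorithm in the Plane

Crossings accumulate only at foci. They cut the arcs into *segments*. A segment is *initial* if it starts at an equilibrium and *terminal* if it ends at one. That equilibrium is then clear.

Since $\pi Q=0$, the chain $\sum_eF_e\gamma_e$ is a linear combination of closed curves. Let $w(x)$ be the same combination of their winding numbers about $x$. If $S$ is a segment of $\gamma_e$, then $w$ has a constant value $w_S$ immediately to its right and the value $w_S+F_e$ immediately to its left. Call $H_S=(w_S,w_S+F_e)$ the interval of *heights* of $S$. At a crossing, the intervals of the two incoming segments are adjacent. Those of the two outgoing segments fill the same range in the opposite order.

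For $e=(i,j)$, put $B_e(t)=Db_j(\gamma_e(t))$ and solve
$$\dot\Sigma_e=B_e\Sigma_e+\Sigma_eB_e^\top+\mathrm{Id},\qquad \Sigma_e(0)=\int_0^\infty e^{sDb_i(x_i)}e^{sDb_i(x_i)^\top}ds.$$
Let $N_e(t)$ be the left unit normal of the arc, and let $V_e=N_e^\top\Sigma_eN_e$. For a non-terminal segment $S=\gamma_e((t_-,t_+))$, set
$$\varrho_S=\exp\Big(-\frac12\int_{t_-}^{t_+}\frac{dt}{V_e(t)}\Big).\tag{5}$$
Write $\Phi$ for the standard normal distribution function.

**Algorithm 1 (Tracer launched on an edge that leaves a clear equilibrium).**

1. Start on the initial segment $S$ with a height $h$ uniform in $H_S$.
2. If $S$ is terminal, stop and return the state at which it ends.
3. Otherwise write $h=w_S+|H_S|\Phi(\xi)$. Update $h$ by replacing $\xi$ with $\varrho_S\xi+\sqrt{1-\varrho_S^2}\,\xi'$, where $\xi'$ is a new standard normal variable.
4. At the crossing that ends $S$, move to the outgoing segment whose interval contains $h$. Go to step 2.

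We will show that the tracer stops almost surely. For $k\ne i$, define
$$Q^\sharp_{ik}=\begin{cases}\sum_{j\ne i}Q_{ij}\,\mathbb P(\text{the tracer launched on }(i,j)\text{ returns }k),&x_i\text{ clear},\\[2pt] 0,&x_i\text{ a focus},\end{cases}\tag{6}$$
and choose the diagonal so that rows sum to zero. Both the row and the column of a focus vanish.

**Remark 3.2.** Without crossings, $Q^\sharp=Q$. At a crossing of two arcs with equal flux, the tracer always changes arc. If all fluxes are equal, as they are for $n=2$, it follows the Seifert circles of the diagram, and $Q^\sharp$ depends only on $Q$ and the topology of the arcs.

## 4. Convergence Analysis

Fix cutoffs $\chi_i\in C_c^\infty$ with disjoint supports and $\chi_i=1$ near $x_i$. For a vector $a$, put $\mathcal Ea=\sum_ia_i\chi_i$.

**Theorem 4.1.** Under Assumptions 2.1 and 3.1, for every $a\in\mathbb R^n$ and $T>0$,
$$\sup_{0\le t\le T}\big\|\mathcal K^{t/\varepsilon}\mathcal Ea-\mathcal Ee^{tQ^\sharp}a\big\|_\rho\to0.$$
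If $n=d=2$ and one equilibrium is a focus, this holds with $Q^\sharp=0$, without Assumption 3.1.

**Theorem 4.2.** In either situation of Theorem 4.1, suppose that $Q_{ij}>0$ for all $i\ne j$. There is $c>0$ such that, for small $\sigma$, the spectrum of $\mathcal A$ in $\{\operatorname{Re}\lambda>-c\sigma^2\}$ consists of exactly $n$ eigenvalues, counted with multiplicity. After division by $\varepsilon$, they converge to the eigenvalues of $Q^\sharp$. The gap between their spectral subspace $\mathcal S$ and $\operatorname{span}\{\chi_1,\dots,\chi_n\}$ tends to zero.

We first describe the stationary distribution, then identify the limit of the resolvent, and finally control the rest of the spectrum.

### 4.1 The Stationary Distribution

Let $P_t^i$ be the semigroup generated by $\mathcal A_i$, and let $\mu_i$ be its invariant law. For $e=(i,j)$, let $X^e$ be the $\mathcal A_j$-diffusion with initial law $\mu_i$, and put $Z_t^e=(X_t^e-\gamma_e(t))/\sigma$. Let $\tilde Z^e$ solve $d\tilde Z=B_e\tilde Z\,dt+dW$ with initial law $N(0,\Sigma_e(0))$. The definitions of $B_e$ and $\Sigma_e$ apply in every dimension. Write $g_e^\sigma(t,\cdot)$ and $g_e(t,\cdot)$ for the densities of $Z^e_t$ and $\tilde Z_t^e$.

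The following estimates are proved in Appendix A.

**Lemma 4.3.** There is $\kappa_0>0$ such that the following hold for small $\sigma$.

(a) If $y_t=y_0+\int_0^tb_j(y_s)ds+\omega_t$ with $\omega$ continuous, then for every $x$,
$$|y_t-\varphi_t^j(x)|\le Ce^{-\kappa t}|y_0-x|+C\sum_{l=0}^{\lfloor t\rfloor}e^{-\kappa(t-l)}\operatorname*{osc}_{[l,(l+1)\wedge t]}\omega.$$

(b) We have $|\nabla P_t^iu|^2\le Ce^{-2\kappa_0t}P_t^i|\nabla u|^2$ and
$$|P_t^iu(x)-\mu_i(u)|\le Ce^{-\kappa_0t}(1+|x-x_i|/\sigma)\|u\|_\infty.$$

(c) For every $L$, we have $g_e^\sigma(t,z)\le C_L(1+|z|)^{-L}$ for all $t\ge0$. Also $g^\sigma_e\to g_e$ locally uniformly on $[0,\infty)\times\mathbb R^d$. On bounded time intervals, the path laws of $Z^e$ and $\tilde Z^e$ are at total variation distance $O(\sigma\Lambda)$.

(d) For every fixed input path, the time-one transition density of (1) is at most $C\sigma^{-d}$.

Put $\nu_i=p_i/\pi_i$, and for $e=(i,j)$ put $m_e=\int_0^\infty e^{-\varepsilon q_jt}\mu_iP_t^j\,dt$.

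**Lemma 4.4.** For every $j$,
$$p_j=\varepsilon\sum_{e=(i,j)}F_e\int_0^\infty e^{-\varepsilon q_jt}\,\nu_iP_t^j\,dt,\tag{7}$$
$$\|\nu_j-\mu_j\|_{L^1}+\sigma^d\|\nu_j-\mu_j\|_{L^\infty}\le C\varepsilon\Lambda,\tag{8}$$
$$\Big\|p_j-\varepsilon\sum_{e=(i,j)}F_em_e\Big\|_{L^1}\le C\varepsilon^2\Lambda^2=o(\varepsilon\sigma^2).\tag{9}$$

*Proof.* Conditioning on the last switch gives (7). Its weights have total mass $\pi_j$. By (b),
$$\|\nu_iP_t^j-\mu_j\|_{L^1}\le C\min(1,\sigma^{-1}e^{-\kappa_0t}),$$
and the right side has integral $O(\Lambda)$. By (d), the same bound holds for $\sigma^d$ times the supremum norm. Indeed, for $t\le1$ both measures are mixtures of time-one transition densities, and for $t\geq1$ we apply $P_1^j$ to the difference at time $t-1$. This proves (8).

Now (8) and (b) give $\|(\nu_i-\mu_i)P_t^j\|_{L^1}\le C\min(\varepsilon\Lambda,\sigma^{-1}e^{-\kappa_0t})$. Integrating proves (9). ∎

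By (c), the times at which $\gamma_e$ is at distance at least $\delta$ from a set $A$ contribute $O(\sigma^L)$ to $m_e(A)$, for every $L$. Hence, for fixed $\delta>0$,
$$p_j(A)\le C\varepsilon\sum_{e=(i,j)}\big|\{t:\operatorname{dist}(\gamma_e(t),A)<\delta\}\big|+o(\varepsilon\sigma^2).\tag{10}$$
In particular, $p_j$ has mass $O(\varepsilon)$ outside any fixed neighborhood of $x_j$.

Let $\hat X^e$ be the version of $X^e$ started from $\nu_i$. By (8), its law is within $o(1)$ of that of $X^e$ in total variation. By (7), its occupation density over a bounded time interval is at most $Cp_j/\varepsilon$.

### 4.2 Convergence of the Koopman Semigroup

Fix $a\in\mathbb R^n$, and let $f=\mathcal Ea$ and $u=(1-\mathcal A/\varepsilon)^{-1}f$. Then $u$ is smooth, $|u|\le\|f\|_\infty$, and $\mathcal Au=\varepsilon(u-f)$. Thus $u(Y_t)$ is a martingale up to an error $O(\varepsilon t)$.

By (4), $\|\sigma\nabla u\|_\rho\le C\sqrt\varepsilon$. Expanding $\int\mathcal A(\chi u)d\rho=0$ therefore gives
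$$\Big|\int u\,\mathcal A\chi\,d\rho+\varepsilon\int\chi(u-f)\,d\rho\Big|\le C\sqrt\varepsilon\,\|\sigma\nabla\chi\|_\rho,\qquad\chi\in C_c^\infty.\tag{11}$$

Every sequence $\sigma\to0$ has a subsequence along which $\mu_j(u)\to u_j$ for all $j$ and
$$u_e^\sigma(t,z):=u(\gamma_e(t)+\sigma z)\rightharpoonup U_e(t,z)$$
weak-$*$ in $L^\infty((0,\infty)\times\mathbb R^d)$ for all $e$. We work along such a subsequence and put $\bar U_e(t)=\int U_eg_e\,dz$. The aim is to show that $(1-Q^\sharp)(u_j)_j=a$.

**Lemma 4.5 (Equilibria).** For every $R$, we have $u\to u_j$ uniformly on $B(x_j,R\sigma)$. Consequently $\|u-\sum_ju_j\chi_j\|_\rho\to0$. If $\chi\in C_c^\infty$ equals $1$ near $x_j$ and $0$ near the other equilibria, then
$$\pi_j(u_j-a_j)=-\sum_eF_e\int_0^\infty\bar U_e(t)\,\frac d{dt}\chi(\gamma_e(t))\,dt.\tag{12}$$

*Proof.* Fix $R'$. On $B(x_j,R'\sigma)$, (c) and (8) give $p_j\ge c\sigma^{-d}$ and $p_k\le C\varepsilon\Lambda\sigma^{-d}$ for $k\ne j$. So $|\bar b-b_j|=o(\sigma)$ there. By Girsanov's theorem, $Y$ and the $\mathcal A_j$-diffusion, stopped at a fixed time $T$ or on leaving this ball, have laws at distance $o(1)$.

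Starting in $B(x_j,R\sigma)$, the latter process leaves before $T$ with probability tending to zero as $R'\to\infty$. By (b), uniformly in this smaller ball,
$$u(x)=P_T^ju(x)+o(1)=\mu_j(u)+O\big((1+R)e^{-\kappa_0T}\big)+o(1).$$
Letting $T\to\infty$ proves the first claim. The second follows from (8) and (c).

For (12), note that $\|\sigma\nabla\chi\|_\rho=O(\sigma\sqrt\varepsilon)$ by (10). Divide (11) by $\varepsilon$ and evaluate its first integral using (3), (9) and (c). ∎

**Lemma 4.6 (Arrival).** Let $d\geq2$, let $e$ end at a clear equilibrium $x_j$, and suppose that $\gamma_e((t_0,\infty))$ meets no other arc. Then $U_e=u_j$ almost everywhere on $\{t>t_0\}$.

*Proof.* We show that $Y$, started near this part of the arc, follows it to within $O(\sigma)$ of $x_j$.

Put $x_j=0$ and $r(t)=|\gamma_e(t)|$, and fix $t_1>t_0$. Let $\Gamma$ be the closure of the union of the arcs that do not end at $j$. Clearness and compactness give $\theta\in(0,1/3]$ with $\operatorname{dist}(\gamma_e(t),\Gamma)\ge3\theta r(t)$ for $t\ge t_1$. Thus $B(\gamma_e(t),\theta r(t))\subset G_{r(t)/2}$, where
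$$G_r=\{x:|x|\ge r,\ \operatorname{dist}(x,\Gamma)\ge\theta|x|\}.$$
If $e'$ does not end at $j$, then $|\gamma_{e'}(s)|\ge c\min(s,1)$. Hence $\operatorname{dist}(\gamma_{e'}(s),G_r)\ge c(r+\min(s,1))$. By (9), (c) and Chebyshev's inequality, for bounded $r$,
$$\sum_{k\ne j}p_k(G_r)\le C\varepsilon\int_0^1\frac{\sigma^2ds}{(r+s)^2}+o(\varepsilon\sigma^2)\le\frac{C\varepsilon\sigma^2}r.$$

Take an independent $\tau$ uniform in $[t_1,t_1+1]$, and start $Y$ from $\hat X^e_\tau$. Its initial law is at most $C\rho/\varepsilon$. By invariance of $\rho$, so is its law at every later time.

Fix $R\geq1$, and let $T=O(\Lambda)$ be the first time with $r(T)=R\sigma$. Assumption 2.1 gives $r(t)\ge cR\sigma e^{\kappa(T-t)}$ for $t\le T$. Let $\zeta$ be the first $s$ with $|Y_s-\gamma_e(\tau+s)|\ge\theta r(\tau+s)$, capped at $T-\tau$. Since $r(\tau+s)\ge c\,r(t_1+s)$, the last display and (3) give
$$\mathbb ED\le C\int_{t_1}^T\frac{\sigma^2}{r(t)}dt\le\frac{C\sigma}R,\qquad D:=\int_0^\zeta|\bar b-b_j|(Y_s)\,ds.$$

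By (a), for $s\le\zeta$ in $[l,l+1]$,
$$|Y_s-\gamma_e(\tau+s)|\le C\big(|Y_0-\gamma_e(\tau)|+D+\sigma O_l\big),$$
where $O_l$ is a weighted sum of Brownian oscillations with $\mathbb EO_l\le C$. Apply Markov's inequality to each term, using $X^e$ in place of $\hat X^e$ for the first. The bounds for the last term form a geometric series in $l$. We obtain $\mathbb P(\zeta<T-\tau)\le C/R+o(1)$.

Outside this event, $|Y_\zeta|\le2R\sigma$. Since $u(Y_0)=\mathbb E[u(Y_\zeta)\mid Y_0,\tau]+O(\varepsilon\Lambda)$, Lemma 4.5 gives $\limsup\mathbb E|u(Y_0)-u_j|\le C/R$. Letting $R\to\infty$ shows that $\int_{t_1}^{t_1+1}\mathbb E|u(X_t^e)-u_j|dt\to0$. The claim follows from (c). ∎

In Lemmas 4.7–4.10, $d=2$. On a segment $S$ of $\gamma_e$, assign to $(t,z)$ the height
$$h=w_S+F_e\Phi(\xi),\qquad \xi=N_e(t)\cdot z/\sqrt{V_e(t)}.$$
Let $M_S$ be the transition operator of step 3 of Algorithm 1 on $L^2(H_S,dh)$. It is self-adjoint with eigenvalues $1,\varrho_S,\varrho_S^2,\dots$, so $0\le M_S\le1$.

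**Lemma 4.7 (Segments).** On a non-terminal segment $S$, the function $U_e$ depends only on $(t,h)$. It has limits $U_S^-$ and $U_S^+$ in $L^2(H_S)$ at the start and end of $S$, and $U_S^-=M_SU_S^+$.

*Proof.* We have $\dot\gamma_e\cdot\nabla_zu_e^\sigma=\sigma\partial_tu^\sigma_e\to0$ in distributions. This proves the first claim.

Let $e$ end at $j$, and take $t<t'$ inside the segment. Choose a neighborhood $\mathcal N$ of $\gamma_e([t,t'])$ at positive distance from all arcs that do not end at $j$. Compare $\hat X^e$ on $[t,t']$ with $Y$ started from the same law, stopping both on leaving $\mathcal N$. By Girsanov's theorem, (3) and (10), the relative entropy of the first law with respect to the second is at most
$$\frac C{\varepsilon\sigma^2}\int_{\mathcal N}|\bar b-b_j|^2p_j\,dx\le\frac C{\varepsilon\sigma^2}\sum_{k\ne j}p_k(\mathcal N)\to0.$$
The probability of leaving $\mathcal N$ also tends to zero. The approximate martingale property and (c) now give, for every bounded $\psi$,
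$$\mathbb E\Big[\psi(\tilde Z_t^e)\big(u_e^\sigma(t,\tilde Z_t^e)-u_e^\sigma(t',\tilde Z_{t'}^e)\big)\Big]\to0.$$
Integrate against test functions of $t$ and $t'$, and pass to the weak limit. This yields $U_e(t,\tilde Z_t^e)=\mathbb E[U_e(t',\tilde Z^e_{t'})\mid\tilde Z_t^e]$ for almost all $t<t'$.

Since $\ddot\gamma_e=B_e\dot\gamma_e$, the process $\det(\dot\gamma_e,\tilde Z^e)$ has drift $\operatorname{tr}B_e$ times itself. Dividing by its standard deviation gives
$$d\xi=-\frac{\xi}{2V_e}dt+\frac{N_e\cdot dW}{\sqrt{V_e}}.$$
So the conditional expectation is the operator of step 3, with the integral in (5) taken over $[t,t']$. Let $U_S^+$ be a weak limit point of $U_e(t',\cdot)$ as $t'\uparrow t_+$ through non-exceptional times. Then $U_e(t,\cdot)$ is the image of $U_S^+$ under the operator for $[t,t_+]$. This image is continuous in $L^2$ for $t\in[t_-,t_+]$. ∎

On a terminal segment ending at $x_j$, we put $U_S^\pm=u_j$, in accordance with Lemma 4.6.

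Now fix a crossing $x_*=\gamma_{e_1}(t_1)=\gamma_{e_2}(t_2)$. We index objects belonging to $e_k$ by $k$, and write $v_k$ for the drift that generates $\gamma_k$. On a small disc $B$ about $x_*$, choose smooth coordinates $\eta_1,\eta_2$ such that $\eta_k=0$ and $\nabla\eta_k=N_k/\sqrt{V_k}$ on $\gamma_k$. Put
$$\xi_k=\eta_k/\sigma,\qquad\Psi=w_*+F_1\Phi(\xi_1)+F_2\Phi(\xi_2),$$
where $w_*$ is the value of $w$ on $\{\eta_1,\eta_2<0\}$. On each of the four segments, $\Psi(\gamma_k(t)+\sigma z)$ converges to the height of $(t,z)$. The next cancellation shows that the fitted drift nearly conserves $\Psi$, which is the cause of reconnection.

**Lemma 4.8 (Cancellation).** On $B$, we have $\sigma m_k\le C_L(1+|\xi_k|)^{-L}$ for every $L$, and
$$p\,|\bar b\cdot\nabla\Psi|\le C\varepsilon\sum_{k=1,2}m_k|\xi_k|\Phi'(\xi_k)+\mathcal R,\tag{13}$$
where $\|\mathcal R\|_{L^1(B)}=O(\varepsilon\sigma^{1-\beta})$ for every $\beta>0$.

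*Proof.* Write $t=t_k+\sigma s$, and let $q$ be the exit rate of the state at which $e_k$ ends. Then
$$\sigma m_k(x_*+\sigma y)=\int_{t>0} e^{-\varepsilon qt}\,g_k^\sigma\Big(t,\,y-\frac{\gamma_k(t)-x_*}\sigma\Big)ds.$$
The first bound follows from (c). By (9), up to an error $o(\varepsilon\sigma)$ in $L^1(B)$,
$$p\,\bar b\cdot\nabla\Psi=\frac\varepsilon\sigma\sum_{k,l=1,2}F_kF_l\,m_k\,\Phi'(\xi_l)\,v_k\cdot\nabla\eta_l.$$
Since $v_k$ is tangent to $\gamma_k$, we have $|v_k\cdot\nabla\eta_k|\le C|\eta_k|$. So the terms with $k=l$ give the sum in (13). The sum of the other two terms has $L^1$ norm
$$\varepsilon F_1F_2\int\Big|\sum_{k\ne l}\sigma m_k\,\Phi'(\xi_l)\,v_k\cdot\nabla\eta_l\Big|\,dy.$$

For any $\beta'>0$, the decay bounds let us restrict to $|y|\le\sigma^{-\beta'}$ and $|s|\le C\sigma^{-\beta'}$, with an error smaller than every power of $\sigma$. In this range, replace $g_k^\sigma(t,\cdot)$ by $g_k(t_k,\cdot)$, linearize $\gamma_k$ and $\eta_l$, and freeze the other coefficients at $x_*$. By the total variation bound in (c) and Taylor's formula, the integral changes by $O(\sigma^{1-C\beta'})$. After these replacements, $\sigma m_k$ becomes
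$$\int_{\mathbb R} g_k(t_k,y-sv_k)\,ds=\frac{|\nabla\eta_k|}{|v_k|}\Phi'(\nabla\eta_k\cdot y).$$
Now $|\nabla\eta_k|v_k/|v_k|=J\nabla\eta_k$, where $J$ is clockwise rotation by a right angle. The sum therefore becomes
$$\Phi'(\nabla\eta_1\cdot y)\,\Phi'(\nabla\eta_2\cdot y)\,\big(J\nabla\eta_1\cdot\nabla\eta_2+J\nabla\eta_2\cdot\nabla\eta_1\big),$$
which vanishes because $J$ is antisymmetric. ∎

Let $U^{\rm in}$ be the function on $(w_*,w_*+F_1+F_2)$ formed from $U_S^+$ on the two incoming segments. Let $U^{\rm out}$ be formed from $U_S^-$ on the two outgoing segments.

**Lemma 4.9 (Crossings).** $U^{\rm in}=U^{\rm out}$ almost everywhere.

*Proof.* Apply (11) to $\chi=\chi_\delta\,\vartheta(\Psi)$. Here $\vartheta$ is smooth, and $\chi_\delta$ is a cutoff supported in $B(x_*,\delta)$ and equal to $1$ near $x_*$.

By (10), this disc has mass at most $C\varepsilon\delta+o(\varepsilon)$. For small $\sigma$, both $\sigma\nabla\chi$ and $\sigma^2\Delta\chi$ are bounded independently of $\delta$. Together with (13), this gives
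$$\limsup_{\sigma\to0}\frac1\varepsilon\Big|\int u\,\vartheta(\Psi)\,\bar b\cdot\nabla\chi_\delta\,d\rho\Big|\le C\sqrt\delta.$$
By (9) and (c), the integral divided by $\varepsilon$ converges to
$$\sum_{k=1,2}\int\frac d{dt}\chi_\delta(\gamma_k(t))\int U_k(t,h)\vartheta(h)\,dh\,dt.$$
Take $\chi_\delta$ radial and monotone, and let $\delta\to0$. By Lemmas 4.6 and 4.7, we obtain $\int\vartheta\,(U^{\rm in}-U^{\rm out})\,dh=0$. ∎

Call a uniformly bounded real family $(U_S^\pm)$ *harmonic* if it satisfies the relations of Lemmas 4.7 and 4.9. Put $\langle U\rangle_S=\int_{H_S}U_S^-dh$. Since $M_S$ preserves integrals, these numbers satisfy Kirchhoff's law at every crossing.

Let $D$ be a small sublevel ellipse of a quadratic Lyapunov function for $Db_j(x_j)$, with no crossing on its boundary. Only arcs incident to $x_j$ meet $D$, and the Lyapunov function is strictly monotone along each of them there. Define
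$$\mathcal F_j(U)=\sum_{S\text{ leaving }D}\langle U\rangle_S-\sum_{S\text{ entering }D}\langle U\rangle_S.$$
By Kirchhoff's law, this does not depend on $D$.

**Lemma 4.10 (Foci).** If $x_j$ is a focus and $U$ is harmonic near $x_j$, then $\mathcal F_j(U)=0$.

*Proof.* The determinant $\det(v,Db_j(x_j)v)$ has one strict sign for all $v\ne0$. Hence, near $x_j$, incoming arcs cross outgoing arcs transversally and always from the same side.

Take ellipses $D'\subset D$ with $K$ crossings between them. As $D'$ shrinks, $K\to\infty$. Let $w_D$ and $w_{D'}$ be values of $w$ on the two boundaries. The oscillation of $w$ on each boundary is bounded. Some outgoing arc carries at least $K/n$ of the crossings, and $w$ changes monotonically alongside it. Thus $|w_D-w_{D'}|\ge cK-C$.

Let $\mathcal I$ be the set of segments with both ends among these crossings, so that $|\mathcal I|\le2K$. Sum the identities $\|U^{\rm in}\|^2=\|U^{\rm out}\|^2$ over the crossings. Only a bounded number of boundary terms lie outside $\mathcal I$. Since $(1-M_S)^2\le1-M_S^2$, we get
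$$\sum_{S\in\mathcal I}\|U_S^+-U_S^-\|^2\le\sum_{S\in\mathcal I}\big(\|U_S^+\|^2-\|U_S^-\|^2\big)\le C.$$
Summing instead the identities $\int hU^{\rm in}dh=\int hU^{\rm out}dh$ gives
$$\sum_{S\in\mathcal I}\int_{H_S}h\,(U_S^+-U_S^-)\,dh=(w_D-w_{D'})\mathcal F_j(U)+O(1).$$
Each $U_S^+-U_S^-$ has integral zero, so $h$ may be replaced by the bounded function $h-w_S$. By Cauchy–Schwarz, the left side is $O(\sqrt K)$. Therefore $\mathcal F_j(U)=O(K^{-1/2})$. ∎

**Proof of Theorem 4.1.** We first show that $(1-Q^\sharp)(u_j)_j=a$.

*Case $d=1$.* The stationary current $\bar bp-\sigma^2p'/2$ is constant. It is zero, because its integrals against expanding cutoffs stay bounded. Hence
$$\varepsilon\int\chi_j(u-f)d\rho=-\frac{\sigma^2}2\int\chi_j'u'd\rho=O(\varepsilon\sigma),$$
and $u_j=a_j$.

*Case $d\ge3$.* Lemma 4.6 gives $\bar U_{(i,k)}=u_k$. Since $\pi Q=0$, equation (12) becomes $u_j-a_j=\sum_{k\neq j}Q_{jk}(u_k-u_j)$.

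*Case $d=2$.* The limit family $U$ is harmonic. Choosing $\nabla\chi$ supported close to $\partial D$ turns (12) into
$$\pi_j(u_j-a_j)=\mathcal F_j(U).$$
At a focus, Lemma 4.10 gives $u_j=a_j$, as required.

Next, let $\Theta_S^\pm(h)$ be the probability that a tracer at the indicated end of $S$, with height $h$, never stops. This family is harmonic and vanishes on terminal segments. Kirchhoff's law at the finitely many crossings outside the ellipses gives $\sum_j\mathcal F_j(\Theta)=0$. The terms at foci vanish. Each remaining term is a sum of nonnegative numbers $\langle\Theta\rangle_S$ over initial segments. So all these numbers vanish, and Algorithm 1 stops almost surely.

The values of $U$ along the tracer form a bounded martingale. Hence, on the initial segment $S$ of an edge $e$,
$$\langle U\rangle_S=F_e\sum_ku_k\,\mathbb P(\text{the tracer launched on }e\text{ returns }k).$$
At a clear equilibrium, the entering segments contribute $\pi_jq_ju_j$ in total. By (6), $\mathcal F_j(U)=\pi_j\sum_kQ^\sharp_{jk}u_k$, as required.

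Suppose instead that $n=d=2$ and $x_2$ is a focus. No arc contains an equilibrium, since the flows have no nonconstant periodic orbits. Crossings near $x_2$ are transversal, as noted in Lemma 4.10. Lemmas 4.7–4.10 are local, so $u_2=a_2$. Then $\int(u-f)d\rho=0$ gives $u_1=a_1$.

In every case the limit does not depend on the subsequence. By Lemma 4.5, the linear maps
$$\mathcal E_\sigma=(1-\mathcal A/\varepsilon)^{-1}\mathcal E(1-Q^\sharp):\mathbb R^n\to L^2(\rho)$$
satisfy $\|\mathcal E_\sigma-\mathcal E\|\to0$. Moreover,
$$\varepsilon^{-1}\mathcal A\mathcal E_\sigma-\mathcal E_\sigma Q^\sharp=(\mathcal E_\sigma-\mathcal E)(1-Q^\sharp)\to0.$$
Duhamel's formula and contractivity complete the proof. ∎

### 4.3 Convergence of the Spectrum

Theorem 4.1 alone does not exclude additional slow modes supported on sets of small mass. The following uniform Poincaré inequality excludes them.

**Lemma 4.11.** If $Q_{ki}>0$ for all $k\ne i$, then $\operatorname{Var}_{\nu_i}(u)\le C\int|\nabla u|^2d\nu_i$ for all $u\in H^1(\nu_i)$.

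*Proof.* By truncation and mollification, it suffices to take $u\in C_c^\infty$. Extend the stationary process to negative times. Apply Itô's formula to $P^i_{-t}u(X_t)$ on $[-T,0]$, and let $T\to\infty$:
$$u(X_0)-\mu_i(u)=\int_{-\infty}^0\nabla P_{-t}^iu(X_t)\cdot\big(\sigma\,dW_t+(b_{I_t}-b_i)(X_t)\,dt\big).$$
Conditionally on the input path, $W$ is still a Wiener process. Put $g=|\nabla u|^2$. The Itô isometry, Cauchy–Schwarz and (b) give
$$\int|u-\mu_i(u)|^2p_i\,dx\le C\int_0^\infty e^{-\kappa_0s}\,\mathbb E\big[1_{I_0=i}\,P_s^ig(X_{-s})\big]ds.$$
By the Markov property, the expectation is at most
$$p_i(P_s^ig)+C\varepsilon s\sum_{k\ne i}p_k(P_s^ig).$$
Equation (7) implies $p_i(P_s^ig)\le e^{\varepsilon q_is}p_i(g)$. It also implies
$$\varepsilon Q_{ki}\int_0^\infty e^{-\varepsilon q_is}p_k(P_s^ig)\,ds\le p_i(g).$$
When $\varepsilon q_i\le\kappa_0/2$, both contributions are therefore at most $Cp_i(g)$. ∎

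**Proof of Theorem 4.2.** Let $\Pi$ be the orthogonal projection onto the range of $\mathcal E$. Compare $u$ with $\sum_i\nu_i(u)\chi_i$. Lemma 4.11 and (10) give
$$\|(1-\Pi)u\|_\rho^2\le C\|\nabla u\|_\rho^2+C\varepsilon\|u\|_\rho^2.\tag{14}$$

For $R=(1-\mathcal A/\varepsilon)^{-1}$, equations (4) and (14) yield $\|(1-\Pi)R\|^2\le C\varepsilon/\sigma^2\to0$. We have already shown that $R\mathcal E-\mathcal E(1-Q^\sharp)^{-1}\to0$. The Gram matrix of the $\chi_i$ converges to $\operatorname{diag}(\pi)$.

Thus, on $\operatorname{ran}\Pi\oplus\ker\Pi$, the operator $R$ is within $o(1)$ of an upper triangular operator with diagonal blocks $(1-Q^\sharp)^{-1}$ and $0$ and a bounded corner. The resolvents of the latter are uniformly bounded on fixed contours avoiding the spectra of these blocks. Riesz projections therefore give an $n$-dimensional spectral subspace $\mathcal S$ at gap $o(1)$ from $\operatorname{ran}\Pi$. On $\mathcal S$, the eigenvalues of $\mathcal A/\varepsilon$ converge to those of $Q^\sharp$.

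For $v\in\mathcal D(\mathcal A)$ orthogonal to $\mathcal S$, equations (4) and (14) now give $\operatorname{Re}\langle\mathcal Av,v\rangle_\rho\le-c\sigma^2\|v\|_\rho^2$. Apply this to the component of $\mathcal K^tu$ orthogonal to the invariant subspace $\mathcal S$. It follows that
$$\operatorname{dist}(\mathcal K^tu,\mathcal S)\le e^{-c\sigma^2t}\operatorname{dist}(u,\mathcal S).$$
So the generator induced on $L^2(\rho)/\mathcal S$ has its spectrum in $\{\operatorname{Re}\lambda\le-c\sigma^2\}$. ∎

## 5. SDMD with Filtered Observables

### 5.1 Methodology and Discussion

The failures in low dimension occur because different transitions pass through the same point. Their histories differ, so moving averages can separate them. Fix $\ell\in\mathbb R^d$ and append to the data the coordinates
$$d\bar X_t^k=\theta_k(\ell\cdot X_t-\bar X_t^k)\,dt+\sigma\,dW_t^k,\qquad k=1,2,\tag{15}$$
where the $W^k$ are simulated independent Wiener processes. Computing (15) requires only the observed path, whose quadratic variation gives $\sigma$.

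**Theorem 5.1.** Let Assumption 2.1 hold in any dimension. Suppose that $\ell$ separates the points $x_1,\dots,x_n$ and, for each $i$, the vectors $b_1(x_i),\dots,b_n(x_i)$. For Lebesgue-almost every $(\theta_1,\theta_2)\in(0,\kappa)^2$, the augmented process $(X,\bar X^1,\bar X^2)$ satisfies Assumptions 2.1 and 3.1. Theorem 4.1 thus holds for it with $Q^\sharp=Q$, as does Theorem 4.2 if all switching rates are positive.

If the original arcs meet in only countably many points, one filter suffices.

For an additive input, $b_i=b+c_i$ with distinct constant vectors $c_i$, almost every $\ell$ is admissible.

*Proof.* The augmented flows are triangular with exponentially stable diagonal blocks, so Assumption 2.1 holds with a smaller rate. For $e=(i,j)$, extend $\gamma_e$ by $x_i$ to times $t\leq0$. A filter of rate $\theta$ adds to the arc the coordinate
$$y_e(t,\theta)=\int_0^\infty\theta e^{-\theta s}\,\ell\cdot\gamma_e(t-s)\,ds=\ell\cdot\gamma_e(t)-e^{-\theta t}\int_0^te^{\theta s}\,\ell\cdot\dot\gamma_e(s)\,ds.$$

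The function $\theta\mapsto\int_0^\infty e^{\theta s}\ell\cdot\dot\gamma_e\,ds$ is analytic for $\theta<\kappa$ and equals $\ell\cdot(x_j-x_i)\ne0$ at zero. For $\theta_1$ outside a discrete set, the first filter coordinate therefore converges more slowly than the original coordinates. All arrival directions then have zero component in $\mathbb R^d$, whereas all departure directions have a nonzero one. So the equilibria are clear.

For $t>0$, the history $s\mapsto\ell\cdot\gamma_e(t-s)$ is nonconstant and determines $(e,t)$. Indeed, its eventual value determines $i$, the time at which it becomes constant is $t$, and its one-sided slope there determines $j$. By uniqueness of Laplace transforms, two different histories give a difference of filter values that is a nonzero analytic function of $\theta$.

Each coincidence between two arcs, or between an arc and an equilibrium, therefore survives for only countably many $\theta_1$. This removes the finitely many passages through equilibria and proves the assertion about one filter.

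In general, since $\gamma_{e'}$ is an immersion, the set $\{(t,t'):\gamma_e(t)=\gamma_{e'}(t')\}$ is covered by countably many smooth graphs $t'=t'(t)$. For $e\ne e'$, put $\delta(t,\theta)=y_e(t,\theta)-y_{e'}(t'(t),\theta)$ on one such graph. Every zero of $\delta$ has some finite order $r$ in $\theta$. The implicit function theorem, applied to $\partial_\theta^{r-1}\delta$, shows that the zeros lie on countably many smooth graphs $\theta=\vartheta_l(t)$. A pair of rates for which the lifted arcs meet thus lies on one of countably many curves $t\mapsto(\vartheta_l(t),\vartheta_{l'}(t))$. Their union has planar measure zero. ∎

### 5.2 Comparison with Other Methods

With unlimited data and dictionary, EDMD estimates $\mathcal T\psi=\mathbb E[\psi(X_{\Delta t})\mid X_0]$. At a fixed sampling time, it does not reconnect the arcs.

**Proposition 5.2.** Let $d\ge2$, let Assumptions 2.1 and 3.1 hold, and fix $\Delta t>0$. For all $a$ and $T$,
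$$\sup_{0\le l\varepsilon\Delta t\le T}\big\|\mathcal T^l\mathcal Ea-\mathcal Ee^{l\varepsilon\Delta tQ}a\big\|_\rho\to0.$$

*Proof.* For $j\ne k$, let $A$ be the $\delta$-neighborhood of the arcs ending at $j$, with $B(x_k,\delta')$ removed. By (10), $p_j(A^c)\le C\varepsilon\delta'+o(\varepsilon)$. Since arcs meet at only countably many points, $\limsup p_k(A)/\varepsilon$ tends to zero with $\delta$. Hence $\int\min(p_j,p_k)\,dx=o(\varepsilon)$.

For $v\in\mathbb R^n$, put $\hat v=\sum_iv_ip_i/p$. Then $\mathbb E|v_{I_0}-\hat v(X_0)|=o(\varepsilon)|v|$. Therefore $\mathcal T\hat v$ is within $o(\varepsilon)|v|$ in $L^1(\rho)$ of
$$\mathbb E[v_{I_{\Delta t}}\mid X_0]=\widehat{e^{\varepsilon\Delta tQ}v}.$$
Since $\mathcal T$ is an $L^1(\rho)$ contraction, the error after $O(1/\varepsilon)$ steps is $o(1)$. Finally, $\hat v-\mathcal Ev\to0$ in $L^1(\rho)$, and all these functions are uniformly bounded. ∎

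In the plane, the limits $\Delta t\to0$ and $\sigma\to0$ thus fail to commute whenever $Q^\sharp\ne Q$.

## 6. Application

### 6.1 2D Linear System with Two Latent States

Let $b_i(x)=B(x-x_i)$ with $B$ a stable matrix. Suppose that $B$ has distinct real eigenvalues and $x_2-x_1$ is not an eigenvector. In suitable affine coordinates, the arcs are $(s,s^r)$ and $(1-s,1-s^r)$, with $0<s<1$ and $r>1$. They are disjoint, they arrive horizontally, and they depart with slope $r$. Hence the second eigenvalue of $\mathcal A$ is
$$\lambda_2=-\varepsilon\big(Q_{12}+Q_{21}+o(1)\big),$$
which is the true latent rate. If $B$ has non-real eigenvalues, then $\lambda_2=o(\varepsilon)$. So the same input is timed correctly through an overdamped response and incorrectly through an underdamped one.

### 6.2 A Spurious Oscillation with Three Latent States

Take $B=\operatorname{diag}(-1,-2)$ and $x_1=(0,0)$, $x_2=(1,1)$, $x_3=(2,\tfrac12)$. The arcs are the following graphs over the first coordinate.

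| Edges | Interval | Graphs |
|---|---|---|
| $(1,2)$ and $(2,1)$ | $(0,1)$ | $2s-s^2$ and $s^2$ |
| $(1,3)$ and $(3,1)$ | $(0,2)$ | $s/2-s^2/8$ and $s^2/8$ |
| $(2,3)$ and $(3,2)$ | $(1,2)$ | $\frac12+\frac12(2-s)^2$ and $1-\frac12(s-1)^2$ |

Arrivals are horizontal and departures are not, so all equilibria are clear. The only intersection is a transversal crossing of $(1,3)$ and $(2,1)$ at $s=4/9$. For the matrix $Q$ below, these two edges have equal flux, and Remark 3.2 gives
$$Q=\begin{pmatrix}-2&1&1\\1&-\frac32&\frac12\\1&\frac12&-\frac32\end{pmatrix},\qquad Q^\sharp=\begin{pmatrix}-1&1&0\\0&-\frac32&\frac32\\1&\frac12&-\frac32\end{pmatrix}.$$
The input is reversible, and $Q$ has eigenvalues $0,-2,-3$. The eigenvalues of $Q^\sharp$ are $0$ and $-2\pm \mathrm i/\sqrt2$. The estimated spectrum therefore contains a slow oscillation that the input does not have.

### 6.3 Latent Timescales near a Focus and the Neural Mass Model

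**Proposition 6.1.** Let $n=d=2$, let Assumption 2.1 hold, and let $x_2$ be a focus. Then the nonzero slow eigenvalue satisfies $|\lambda_2|\le C_\beta\,\varepsilon\sigma^{1/2-\beta}$ for every $\beta>0$.

*Proof.* A crossing $x_*$ close to $x_2$ cuts the two arcs into two loops that meet only at $x_*$. One lies inside the Lyapunov ellipse through $x_*$ and contains $x_2$. The other lies outside and contains $x_1$.

Use the notation of Lemma 4.8. Since $F_1=F_2$, the function $\Xi=\Phi(\xi_1)+\Phi(\xi_2)-1$ is an affine function of $\Psi$. It has opposite signs on the two loops. Let $\vartheta$ be smooth and equal to $\pm1$ on $\pm[1,\infty)$, and set
$$\chi=\chi_*\,\vartheta(\Xi/\sqrt\sigma)+(1-\chi_*)\chi_0.$$
Here $\chi_*\in C_c^\infty(B)$ equals $1$ near $x_*$. The fixed function $\chi_0\in C_c^\infty$ equals the corresponding sign near the part of each loop in the support of $1-\chi_*$.

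Outside the layer $\mathcal N=B\cap\{|\Xi|\le\sqrt\sigma\}$, the function $\mathcal A\chi$ is bounded and vanishes near the arcs. By (10), its integral there is $o(\varepsilon\sigma^2)$. Put $\psi(\xi)=(1+|\xi|)\Phi'(\xi)$. The chain rule, (9) and (13) give
$$\|\mathcal A\chi\|_{L^1(\rho)}\le C\varepsilon\int_{\mathcal N}\Big(1+\frac{\psi(\xi_1)^2+\psi(\xi_2)^2}\sigma\Big)(m_1+m_2)\,dx+O(\varepsilon\sigma^{1/2-\beta}).$$

On the box $|\xi_1|,|\xi_2|\le\Lambda$, we have $(m_1+m_2)dx\le C\sigma\,d\xi_1d\xi_2$. Also $\psi^2\le C\Phi'$, and $\int\Phi'(\xi_k)d\xi_k\le2\sqrt\sigma$ on each slice of $\mathcal N$. So the box contributes $O(\sqrt\sigma\Lambda)$ to the integral.

On the rest of $\mathcal N$, we have $\Phi(-|\xi_k|)\le2\sqrt\sigma$ for both $k$. There $\psi(\xi_k)\le C\sqrt\sigma\Lambda$. This set has $m_k$-mass $O(\sqrt\sigma)$ by (c), since $\xi_k(X^{e_k}_t)=N_k\cdot Z_t^{e_k}/\sqrt{V_k}+O(\sigma|Z_t^{e_k}|^2)$. Altogether, $\|\mathcal A\chi\|_{L^1(\rho)}=O(\varepsilon\sigma^{1/2-\beta})$, and hence
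$$\|\mathcal K^t\chi-\chi\|_\rho^2\le Ct\,\varepsilon\sigma^{1/2-\beta}.$$

The space $\mathcal S$ of Theorem 4.2 is spanned by $1$ and a real eigenfunction $\phi_2$ of mean zero and norm one. Its eigenvalue $\lambda_2$ is negative by (4). Since $\chi$ takes opposite values near $x_1$ and $x_2$, we have $\chi=c_1+c_2\phi_2+o(1)$ in $L^2(\rho)$, with $|c_2|\ge c$. At $t=1/|\lambda_2|$, the left side of the last display is thus bounded below. ∎

The neural mass model [17] used in [3] has drift
$$\big(1/\pi+2rv,\ \ v^2+15r+I-\pi^2r^2\big),\qquad I\in\{-10,-2\},$$
where $\pi$ now denotes the usual constant. For $I=-2$, it has an equilibrium with $1.3<r<1.4$. The eigenvalues $2v\pm\sqrt{2r(15-2\pi^2r)}$ there are non-real, so it is a focus.

The drift is quadratic, so our results do not cover the unmodified equations. They apply to any modification that satisfies Assumption 2.1 and retains this focus. For such a model, the second eigenfunction asymptotically identifies the input, in agreement with the experiment of [3]. The associated timescale is nevertheless too long by a factor of at least $c_\beta\sigma^{-1/2+\beta}$.

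## 7. Conclusion

We identified the slow dynamics reported by generator-based Koopman estimation when a hidden Markov input selects the equilibrium of a system. The latent states are recovered in every dimension. In general position, three observed coordinates also suffice for the rates. Two coordinates give a reconnected chain, and one gives zero rates on the latent timescale. Two moving averages remove these obstructions.

The results concern the ideal estimator in the regime $\varepsilon=\sigma^\alpha$ with $\alpha>2$. Faster switching and finite-sample error bounds remain open, as do regimes whose attractors are limit cycles. We expect the exponent $1/2$ in Proposition 6.1 to be sharp, but have proved only the upper bound.

## Appendix A. Small-Noise Estimates

**Proof of Lemma 4.3.**

(a) On each unit interval, Gronwall's inequality bounds the distance between $y$ and the flow restarted at the left endpoint by $C\operatorname{osc}\omega$. Transport these errors to time $t$ using $\|D\varphi^j_s\|\le Ce^{-\kappa s}$, and add them. In particular, $\mu_i(|x-x_i|^L)\le C_L\sigma^L$ and $\sup_t\mathbb E|Z_t^e|^L\le C_L$ for every $L$.

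(b) Choose $T$ with $\|D\varphi_T^i\|\le1/4$. Let $J_t$ be the derivative of the stochastic flow of $\mathcal A_i$. By (a), the bound on $D^2b_i$ and Gronwall's inequality, $\mathbb E\|J_T-D\varphi_T^i\|^2\le C\sigma^2$, uniformly in the starting point. So $\mathbb E\|J_T\|^2\le1/4$ for small $\sigma$, and the Markov property gives $\mathbb E\|J_t\|^2\le Ce^{-2\kappa_0t}$.

Apply Cauchy–Schwarz to $\nabla P_t^iu=\mathbb E[J_t^\top\nabla u(X_t)]$ to obtain the first estimate. Bismut's formula
$$\nabla P_1^iu=\sigma^{-1}\mathbb E\Big[u(X_1)\int_0^1J_s^\top dW_s\Big]$$
then gives $\|\nabla P_t^iu\|_\infty\le C\sigma^{-1}e^{-\kappa_0t}\|u\|_\infty$ for $t\ge1$. Integrating the resulting Lipschitz bound against $\mu_i$ proves the second estimate, which is trivial for $t\le1$.

(c) Extend $X^e$ to negative times by the stationary $\mathcal A_i$-diffusion, with $\gamma_e=x_i$ and $B_e=Db_i(x_i)$ there. Then $Z^e$ has unit noise and a drift $b^\sigma$ satisfying
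$$|b^\sigma(t,z)|\le C|z|,\qquad|b^\sigma(t,z)-B_e(t)z|\le C\sigma|z|^2.$$
Start the linear equation from $Z^e_{-T'}$ at time $-T'$. By Girsanov's theorem, the relative entropy of $Z^e$ with respect to this solution on $[-T',T]$ is at most $C\sigma^2(T+T')$. By the linear case of (b), the law of the linear solution at time zero is within $Ce^{-cT'}$ of $N(0,\Sigma_e(0))$. Taking $T'=\Lambda/c$ and using Pinsker's inequality proves the total variation bound.

The density satisfies $\partial_tg=\frac12\Delta g-\operatorname{div}(b^\sigma g)$. We use the following standard interior estimate [18]. For a nonnegative solution of such an equation on a unit parabolic cylinder, the supremum and a Hölder norm on the half-size cylinder with the same top are bounded by a constant times the integral over the unit cylinder. The constant and exponent depend only on $d$ and a bound for the drift.

Rescale a cylinder of radius $r=1/(2+2|z|)$ with top center $(t,z)$. Since $r|b^\sigma|\le C$ on it,
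$$g_e^\sigma(t,z)\le Cr^{-d}\sup_{t-r^2\le s\le t}\mathbb P(|Z_s^e-z|\le r).$$
The moment bounds give the stated decay. The Hölder bounds and total variation convergence give local uniform convergence.

(d) Center the process at the noise-free solution with the same input and starting point, and divide by $\sigma$. The drift is again at most $C|z|$, and Gronwall's inequality bounds all moments on $[0,1]$. The preceding density estimate at $t=1$ applies. ∎
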